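# The Cost of Automatic Debiasing for Nonlinear Regression Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic debiased machine learning finds the Riesz representer (RR) of a regression functional by evaluating the functional and its derivative. For nonlinear functionals whose RR has sparse approximation index $\xi$, the conditions of Chernozhukov, Newey, and Singh (2018) call for a regression error $n^{-d}$ with $d>(2\xi+1)/(8\xi+2)$. We show that for $\xi\le 1/2$ this threshold is computational. We use their smoothness conditions, which are imposed only relative to the true regression, together with a black box regression learner, bounded variables, and a well conditioned dictionary of polynomial size $p\ge n^2$. In this model we find the minimax rate for every budget of at least $p$ evaluations, up to constants (up to a logarithm if $\xi=1/2$). For $\xi\le1/2$, polynomially many evaluations permit root-n estimation exactly when $d\ge(2\xi+1)/(8\xi+2)$, while unlimited evaluations lower the threshold to $1/(4\xi+2)$. For $\xi>1/2$ both thresholds are $1/4$. If $\xi<1/2$ and the planted clique conjecture holds, the gap persists for polynomial time learners that can read a program for the functional.

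Keywords: Nonlinear functionals, Riesz representers, minimax rates, query complexity, planted clique.

## 1 Introduction

Structural parameters and welfare measures often depend nonlinearly on a regression. When the regression is machine learned, estimators of these objects need a bias correction, which is determined by the Riesz representer (RR) of the derivative of the functional. Chernozhukov, Newey, and Singh (2018, CNS henceforth) showed how to learn the RR automatically, from evaluations of that derivative and without a formula.

Their rate condition is more demanding for nonlinear functionals than for affine ones. Suppose that the regression learner has $L_2$ error $\delta=n^{-d}$ and that $t$ dictionary elements can approximate the RR with error of order $t^{-\xi}$. Evaluating the derivative at the learned regression adds an error of order $\delta$ to each moment used by their Lasso. The RR rate then falls from about $n^{-\xi/(2\xi+1)}$ to $\delta^{2\xi/(2\xi+1)}$. The product rate condition accordingly changes from $d>d_{\rm stat}$ to $d>d_{\rm poly}$, where

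$$d_{\rm stat}=\frac{1}{4\xi+2}<d_{\rm poly}=\frac{2\xi+1}{8\xi+2}.$$

We determine how much of this loss can be avoided. We count the functions at which a learner evaluates the functional and its derivative, and we derive the minimax rate for each budget. The model is a bounded, well conditioned version of that of CNS, with a dictionary of polynomial size $p\ge n^2$. The last two rows of the following table are necessary and sufficient for root-n estimation in that model.

| | $\xi\le1/2$ | $\xi>1/2$ |
|---|---|---|
| Required by the CNS conditions | $d>d_{\rm poly}$ | $d>d_{\rm poly}$ |
| Polynomially many evaluations | $d\ge d_{\rm poly}$ | $d\ge1/4$ |
| Unlimited evaluations | $d>d_{\rm stat}$ | $d\ge1/4$ |

For $\xi\le1/2$, therefore, no automatic method with a polynomial budget improves the CNS exponent, although the data would permit an improvement. Between the two thresholds the necessary and sufficient number of evaluations is $\exp\{\Theta(n^\kappa\ln n)\}$ for an explicit $\kappa>0$. These results use no complexity conjecture. Under the planted clique conjecture and for $\xi<1/2$, we also show that a polynomial time learner cannot pass $d_{\rm poly}$ even when it is given a fast, exact program for the functional.

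The gap depends on the form of the CNS smoothness conditions, which compare a candidate regression only with the true one. We show that it disappears when their bound on the change in the derivative holds in the Euclidean norm instead of the maximum norm.

Later automatic methods include those of Chernozhukov, Newey, Singh, and Syrgkanis (2021), Chernozhukov, Newey, Quintas-Martinez, and Syrgkanis (2021, 2022), and van der Laan et al. (2025). That work gives estimators and sufficient conditions, and it emphasizes that evaluations of the functional are enough. The first of these papers suggests replacing the derivative by arbitrarily small finite differences. Our differences have step $\delta$, which lets them detect what the derivative misses. We know of no earlier lower bound on the number of evaluations of a regression functional that debiasing requires.

The closest minimax results concern a known functional and unrestricted computation. Bradic et al. (2019) found the boundary $\xi=1/2$ for linear functionals under approximate sparsity. Balakrishnan, Kennedy, and Wasserman (2023) and Jin and Syrgkanis (2025) gave lower bounds for black box learners, including terms of order $\delta^2$. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) separated approximation error from stochastic error. Our bounds for an unlimited budget adapt techniques from this literature, and our refit of the regression is related to the calibration of Gu (2026). The main contribution here is the dependence on the budget and on running time.

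The evaluation model is that of Nemirovski and Yudin (1983). Unlike the statistical query model of Wang, Gu, and Liu (2015), it leaves access to the data unrestricted. We borrow from Singer and Vondrák (2015) and Li and Risteski (2016) the idea of hiding a direction by flattening a function. Here the data also depend on that direction and can guide the search for it. Ding et al. (2019) obtained a tradeoff of similar form by searching sparse directions in principal component analysis. Our reduction builds on Berthet and Rigollet (2013), the rejection kernels of Ma and Wu (2015) and Brennan, Bresler, and Huleihel (2018), and the spectral method of Alon, Krivelevich, and Sudakov (1998).

Section 2 gives the model and a learner for each budget, and Section 3 gives its large sample properties. Section 4 contains the matching lower bounds. Section 5 treats functionals given by a program. Proofs are in the Appendix.

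## 2 Learning Nonlinear Functionals

Let $W_1,\dots,W_n$ be i.i.d. copies of $W$, which includes an outcome $Y$ and regressors $X$. Let $\gamma_0(x)=E[Y|X=x]$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(X)$. The parameter is

$$\theta_0=E[m(W,\gamma_0)].$$

The functional $m(w,\gamma)$ has a Gateaux derivative $D(w,\zeta,\gamma)$ that is linear in the direction $\zeta$. The RR $\alpha_0$ satisfies $E[D(W,\zeta,\gamma_0)]=\langle\alpha_0,\zeta\rangle$ for all $\zeta$.

We are given a dictionary $b=(b_1,\dots,b_p)'$, with $G=E[b(X)b(X)']$, and a regression learner $\hat\gamma$. We treat $\hat\gamma$ as nonrandom, as when it is trained on a separate sample. Fix $K\ge200$, $\xi>0$, $0<d<1/2$, and $\nu\ge2$, and let

$$\delta=n^{-d},\qquad n^2\le p\le n^\nu,\qquad \varepsilon=\sqrt{\ln(p)/n}.$$

**Assumption 1:** *$|Y|$, $|\hat\gamma|$, $|\alpha_0|$, and each $|b_j|$ are at most $K$, the eigenvalues of $G$ are in $[1/K,K]$, and $\|\hat\gamma-\gamma_0\|\le\delta$.*

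No other structure is placed on the regression.

**Assumption 2:** *$E[m(W,\gamma_0)^2]\le K$, and for all $\gamma$ with $h=\|\gamma-\gamma_0\|\le1$,*

*i) $E[\{m(W,\gamma)-m(W,\gamma_0)\}^2]\le K^2h^2$;*

*ii) $|D(W,b,\gamma)|_\infty\le K$;*

*iii) $|E[D(W,b,\gamma)-D(W,b,\gamma_0)]|_\infty\le Kh$;*

*iv) $|E[m(W,\gamma)]-\theta_0-\langle\alpha_0,\gamma-\gamma_0\rangle|\le Kh^2$.*

Part i) is a Lipschitz form of the continuity in Assumption 6 of CNS. Parts ii)–iv) are their Assumptions 11 and 12 with bounded constants.

**Assumption 3:** *For each $1\le t\le p$ there is $\rho^t$ with at most $t$ nonzero elements such that $\|\alpha_0-b'\rho^t\|\le Kt^{-\xi}$.*

This is approximate sparsity as in Bradic et al. (2019). For nonlinear functionals it gives Assumption 4 of CNS with $\bar s\asymp\delta^{-2/(2\xi+1)}$. Their Assumption 9 ii) then requires $n\bar s\delta^4\to0$, which is $d>d_{\rm poly}$.

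An *instance* is a distribution of $W$ together with $(m,b,\hat\gamma)$ satisfying Assumptions 1–3. An *automatic learner* knows the data, $b$, $\hat\gamma$, and the constants, and it obtains information about $m$ by queries. A *query* is a function $\gamma$, and its answer consists of $m(w,\gamma)$ and $D(w,\zeta,\gamma)$ for all $w$ and $\zeta$. Queries may be adaptive and randomized, and other computation is free. We write the budget as $p^k$, where $k=k_n\in[1,\infty]$ and $k=\infty$ means that $m$ is known completely. The CNS learner makes a bounded number of queries.

We now describe a learner for each budget. Let

$$\tau=\max\{\varepsilon,\delta/\sqrt k\}.$$

Split the sample into three folds of about equal size, and let $E_\ell$ be the average over fold $\ell$. The first step estimates $M=E[\alpha_0(X)b(X)]$. If $k<4$ we take $\tilde M$ to be the CNS estimator $\hat M=E_1[D(W,b,\hat\gamma)]$.

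If $k\ge4$ let $k_0=\lfloor\delta^2/(2\tau^2)\rfloor\le k/2$. For each set of $k_0$ coordinates take a $1/2$-net of the unit sphere with at most $5^{k_0}$ points, and let $\mathcal V$ be the union of these nets. Divide fold 1 into $\lceil32k_0\ln p\rceil$ groups of about equal size. For $v\in\mathcal V$ let $\hat\mu(v)$ be the median of the group averages of

$$\{m(W,\hat\gamma+\delta b'v)-m(W,\hat\gamma)\}/\delta.\tag{2.1}$$

We choose $\tilde M$ to minimize $\max_{v\in\mathcal V}|\hat\mu(v)-v'\tilde M|$.

The second step consists of two Lasso problems. With $\hat G=E_1[bb']$ and a constant $C_1$ that is large enough given $K$, let

$$\hat\rho=\arg\min_\rho\{\rho'\hat G\rho-2\tilde M'\rho+2C_1\tau|\rho|_1\},\qquad\hat\alpha=b'\hat\rho,\tag{2.2}$$

$$\hat\beta=\arg\min_\beta\{E_2[(Y-\hat\gamma-b'\beta)^2]+2C_1\varepsilon|\beta|_1\},\qquad\tilde\gamma=\hat\gamma+b'\hat\beta.\tag{2.3}$$

Equation (2.2) is the minimum distance Lasso of CNS. We set $\hat\rho=0$ if it has no solution. The last step computes

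$$E_3[m(W,\tilde\gamma)+\hat\alpha(X)\{Y-\tilde\gamma(X)\}].\tag{2.4}$$

The learner $\hat\theta$ averages (2.4) over the three cyclic orderings of the folds, weighted by fold size. It makes four queries if $k<4$ and at most $(5p)^{k/2}+4\le p^k$ otherwise. Let $\hat V$ be the sample variance of $m(W_i,\hat\gamma)+\hat\alpha(X_i)\{Y_i-\hat\gamma(X_i)\}$, where $\hat\alpha$ is the one applied to observation $i$ in (2.4).

## 3 Large Sample Inference with a Query Budget

Let $\psi_0(w)=m(w,\gamma_0)-\theta_0+\alpha_0(x)\{y-\gamma_0(x)\}$ and

$$B_n(k)=\delta^2+\delta\min\left\{\tau^{2\xi/(2\xi+1)},\ (\varepsilon/\delta)^{2\xi}\right\},\qquad R_n(k)=n^{-1/2}+B_n(k).$$

**Theorem 1:** *If $\xi\ne1/2$ then along any sequence of instances and budgets,*

$$\hat\theta-\theta_0=\frac1n\sum_{i=1}^n\psi_0(W_i)+o_p(n^{-1/2})+O_p(B_n(k)).$$

*If $\xi=1/2$ this holds with $\delta^2+\min\{\delta\sqrt\tau,\varepsilon\ln n\}$ in place of $B_n(k)$. In either case, if $m$ and the distribution of $W$ do not vary with $n$, then $\hat V\xrightarrow{p}E[\psi_0(W)^2]$.*

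For a fixed functional and distribution with positive variance, the usual confidence interval is therefore valid when the last term is $o_p(n^{-1/2})$. If $\xi>1/2$ this happens for every $d>1/4$, with four queries.

A stronger form of Assumption 2 iii) makes the finite differences unnecessary.

**Theorem 2:** *Suppose that Assumption 2 iii) holds with $|\cdot|_2$ in place of $|\cdot|_\infty$. Then the four query learner with $\tilde M=\hat M$ and $\tau=\varepsilon$ satisfies the conclusion of Theorem 1 for $k=\infty$.*

This condition holds, for a suitable $K$, when the gradient of $E[m(W,\gamma)]$ is Lipschitz in $L_2$. The next Section shows that it cannot be dropped.

## 4 Lower Bounds for Automatic Learners

Let $\mathcal R_n(k)$ be the infimum of the $r$ for which some learner $\check\theta$ with budget $p^k$ has $\Pr(|\check\theta-\theta_0|\le r)\ge3/4$ in every instance.

**Theorem 3:** *There are $c,C>0$, depending only on $(K,d,\xi,\nu)$, such that for all large $n$ and all $k\in[1,\infty]$,*

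$$cR_n(k)\le\mathcal R_n(k)\le CR_n(k),$$

*with the upper bound modified as in Theorem 1 if $\xi=1/2$. The lower bound holds even if $X$ is known to be uniform on $[0,1]$ and $b$ is orthonormal. For $k=\infty$ it also holds under the condition of Theorem 2.*

The dependence on $k$ comes from a linear functional with a band of inaction. Let $\chi$ be the odd, continuously differentiable function that equals $0$ on $[0,1]$, $(z-1)^2(8-3z)$ on $[1,2]$, and $z$ on $[2,\infty)$. For a function $a$ and a number $\eta>0$ let

$$\Phi_a(\gamma)=H(\gamma)\,\chi\!\left(\frac{\langle a,\gamma\rangle}{H(\gamma)}\right),\qquad H(\gamma)=\eta^2+\|\gamma\|^2.\tag{4.1}$$

Since $H(\gamma)\ge2\eta\|\gamma\|$,

$$\Phi_a\text{ and its derivative vanish at every }\gamma\text{ with }|\langle a,\gamma\rangle|\le2\eta\|\gamma\|.\tag{4.2}$$

We take $\eta$ of order $\delta$ and point both $a$ and $\gamma_0$ in a random sparse direction. The functional is then exactly linear near $\gamma_0$, and the band is thin enough for Assumption 2 to hold. A query is informative only if it correlates with the hidden direction, and we show that the data give too little help in finding one.

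**Corollary 4:** *If $\xi>1/2$ then, for any budget, $\mathcal R_n(k)=O(n^{-1/2})$ if and only if $d\ge1/4$. If $\xi\le1/2$ then*

*i) for fixed finite $k$, $\mathcal R_n(k)=O(n^{-1/2})$ if and only if $d\ge d_{\rm poly}$;*

*ii) $\mathcal R_n(\infty)=O(n^{-1/2})$ if and only if $d>d_{\rm stat}$;*

*iii) for $d_{\rm stat}<d<d_{\rm poly}$, $\mathcal R_n(k_n)=O(n^{-1/2})$ if and only if $\liminf k_n/n^\kappa>0$, where $\kappa=(4\xi+1)(d_{\rm poly}-d)/\xi$.*

For example, let $\xi=d=1/3$. The best rate with any polynomial budget is $n^{-7/15}$, and four queries attain it. The root-n rate is attainable too, at a cost of $\exp\{\Theta(n^{1/6}\ln n)\}$ queries.

The polynomial threshold jumps from $1/3$ to $1/4$ as $\xi$ passes $1/2$. At $\xi=1/2$ the RRs in our construction have coefficients with $\ell_1$ norm at most one. Thus the exponent $1/3$ implied by Assumption 9 i) of CNS, their condition without sparsity, also cannot be lowered with a polynomial budget. At this value of $\xi$ the loss for $1/4\le d<1/3$ is only logarithmic.

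The functional (4.1) changes with $n$. The obstruction also occurs for a single functional and a single distribution.

**Theorem 5:** *Let $\xi\le1/2$, $1/4\le d<d_{\rm poly}$, and $k$ be fixed and finite. For any sequence of learners $\check\theta$ with budget $p^k$, there are a functional and a distribution that do not depend on $n$, and sample sizes $n_1<n_2<\cdots$, with the following property. At each $n_l$ they form an instance with some $b$ and $\hat\gamma$, and*

$$\limsup_{l\to\infty}\Pr\big(|\check\theta-\theta_0|\ge cR_{n_l}(k)\big)\ge1/2$$

*for some $c>0$. In particular $\check\theta$ is not root-n consistent.*

## 5 Functionals Given by a Program

A researcher usually has a program for $m$ and might hope to do better by analyzing it. In this Section we take $p=n^2$ and let $d$ and $\xi$ be rational.

In an *explicit instance*, $X$ is uniform on $\{1,\dots,p^3\}$, so that functions of $X$ are tables. The learner receives the data, the tables of $b$ and $\hat\gamma$, and the text of a program, with all numbers rational. The program computes $m$ and $D$ exactly on rational inputs. Its length and running time are bounded by a fixed, sufficiently large polynomial in $n$ and the input length.

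**Assumption 4** (planted clique conjecture): *For any $\beta<1/2$ and any sequence of graph sizes $N\to\infty$ with clique sizes at most $N^\beta$, no randomized polynomial time test distinguishes the random graph $G(N,1/2)$ from the same graph with a randomly placed clique, with both error probabilities tending to zero.*

**Theorem 6:** *If Assumption 4 holds, $\xi<1/2$, and $1/4<d<d_{\rm poly}$, then no randomized polynomial time learner satisfies*

$$\Pr\big(|\check\theta-\theta_0|\le R_n(1)/\ln^7n\big)\ge3/4$$

*in every explicit instance for all large $n$.*

In this range $R_n(1)$ exceeds $n^{-1/2}$ by a power of $n$. The four query learner solves only convex quadratic programs, so $R_n(1)$ is the optimal polynomial time rate up to logarithms. When also $d>d_{\rm stat}$, the same instances admit root-n estimation with more computation.

The proof uses the graph as the program. Any input at which $\Phi_a$ is nonzero contains enough information to find the clique quickly. Hence $\Phi_a$ can be evaluated everywhere by someone who does not know $a$.

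## 6 Appendix: Proofs of Results

Throughout, $n$ is large, $c$ and $C$ are positive constants depending only on $(K,d,\xi,\nu)$, and w.p.a.1 means with probability approaching one. Write $\|f\|_{(\ell)}^2=E_\ell[f^2]$ and

$$s_1=\lceil\tau^{-2/(2\xi+1)}\rceil,\quad s=\max\{s_1,\lceil\delta^2/\varepsilon^2\rceil\},\quad\lambda=\delta+s_1^{-\xi},\quad\omega=n^{-1/2}\ln^3n.$$

Since $\varepsilon\le\tau\le\delta$, there is $c_0\in(0,1)$ such that for all $k$,

$$n^{c_0}\le s_1\le s\le n^{1-c_0},\quad s^{-\xi-1/2}\le\tau,\quad\delta^2/s\le\varepsilon^2,\quad B_n(k)\asymp\delta^2+\delta s^{-\xi}.\tag{6.1}$$

Also $\sqrt{s_1}\tau\asymp s_1^{-\xi}$, $\omega\delta=o(\varepsilon)$, and $\omega\lambda=o(\tau)$.

**Lemma A1:** *W.p.a.1, $|v|_2\le C(\|b'v\|_{(\ell)}+\omega|v|_1)$ for all $v$ and $\ell$.*

Proof: We use the inequality of Rudelson and Vershynin (2008), in the form given in the supplement to Belloni et al. (2018). For a bounded dictionary with bounded largest eigenvalue and $q\le n$, it states that

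$$E\sup_{|v|_0\le q,\,|v|_2=1}|v'(E_\ell[bb']-G)v|\le C(x+x^2),\qquad x^2=q\ln^4(np)/n.$$

For $q=2\lceil\omega^{-2}\rceil$ the supremum is $o_p(1)$. Sort the coordinates of any $v$ by size and cut them into blocks of length $q/2$. The Euclidean norms of the blocks sum to at most $|v|_2+\omega|v|_1$. Applying the sparse bound to each pair of blocks gives

$$|v|_2^2/K\le v'Gv\le\|b'v\|_{(\ell)}^2+o_p(1)(|v|_2+\omega|v|_1)^2$$

uniformly in $v$. Rearranging gives the result. *Q.E.D.*

**Lemma A2:** *W.p.a.1, $\tilde M-M=z_1+z_2$ with $|z_1|_2\le C\delta$ and $|z_2|_\infty\le C\tau$, where $C$ depends only on $K$.*

Proof: If $k<4$ then $\tau\ge\delta/2$. Assumption 2 ii), iii) and Hoeffding's inequality give the result with $z_1=0$.

Let $k\ge4$. By Assumption 2 iv) the mean of (2.1) is within $C\delta$ of $v'M$, and by i) its variance is at most $C$. The number of groups $J$ is at most $Cn\delta^2$. By Chebyshev's inequality each group average is within $C\delta$ of $v'M$ with probability at least $3/4$. The median fails to be that close with probability at most $e^{-J/8}\le p^{-4k_0}$.

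Since $|\mathcal V|\le(5p)^{k_0}$, w.p.a.1 $\max_{\mathcal V}|\hat\mu(v)-v'M|\le C\delta$, and hence $\max_{\mathcal V}|v'(\tilde M-M)|\le2C\delta$. By the net property, the $k_0$ largest coordinates of $\tilde M-M$ in absolute value have Euclidean norm at most $4C\delta$. Let them form $z_1$. Each remaining coordinate is at most $4C\delta/\sqrt{k_0}$, which is of order $\tau$. *Q.E.D.*

**Lemma A3:** *$\|\hat\alpha-\alpha_0\|=O_p(\lambda)$ and $|\hat\rho-\rho^{s_1}|_1=O_p(\lambda^2/\tau)$.*

Proof: Let $r=C_1\tau$ and $e=\alpha_0-b'\rho^{s_1}$, so that $\|e\|_{(1)}=O_p(\lambda)$. We have

$$\tilde M-\hat G\rho^{s_1}=z_1+(z_2+M-E_1[b\alpha_0])+E_1[be].$$

By Lemma A2 and Hoeffding's inequality, the middle term has maximum norm at most $r/4$ w.p.a.1. Consider any $\rho=\rho^{s_1}+\Delta$ at which the objective in (2.2) is no larger than at $\rho^{s_1}$. Using $|\rho^{s_1}|_1-|\rho|_1\le2\sqrt{s_1}|\Delta|_2-|\Delta|_1$ gives

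$$\|b'\Delta\|_{(1)}^2+\tfrac32r|\Delta|_1\le2\|e\|_{(1)}\|b'\Delta\|_{(1)}+C\lambda|\Delta|_2.$$

By Lemma A1 and $\omega\lambda=o(\tau)$, w.p.a.1

$$\|b'\Delta\|_{(1)}^2+r|\Delta|_1\le C(\|e\|_{(1)}+\lambda)\|b'\Delta\|_{(1)}.$$

The set of such $\rho$ is thus bounded, so a minimizer exists. It has $\|b'\Delta\|_{(1)}=O_p(\lambda)$ and $|\Delta|_1=O_p(\lambda^2/\tau)$. Lemma A1 then gives $|\Delta|_2=O_p(\lambda)$. The first conclusion follows from $\|\hat\alpha-\alpha_0\|\le\sqrt K|\Delta|_2+\|e\|$. *Q.E.D.*

**Proof of Theorem 1:** Let $U=Y-\gamma_0(X)$, $f=\alpha_0-\hat\alpha$, and $g=\tilde\gamma-\gamma_0$. W.p.a.1, $|E_2[bU]|_\infty\le C_1\varepsilon/2$. Comparison with $\beta=0$ in (2.3), and the first order conditions, then give

$$\|g\|_{(2)}^2+C_1\varepsilon|\hat\beta|_1\le\|\hat\gamma-\gamma_0\|_{(2)}^2=O_p(\delta^2),\qquad|E_2[bg]|_\infty\le\tfrac32C_1\varepsilon.\tag{6.2}$$

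Therefore $\sup|g|=O_p(1+\delta^2/\varepsilon)$. Lemma A1 applied to $\hat\beta$ gives $\|g\|=O_p(\delta+\omega\delta^2/\varepsilon)=O_p(\delta)$.

The difference between (2.4) and $\theta_0+E_3[\psi_0]$ is

$$E_3[m(W,\tilde\gamma)-m(W,\gamma_0)-\alpha_0g-fU+fg].$$

Given folds 1 and 2, its mean is $\langle f,g\rangle+O_p(\delta^2)$ by Assumption 2 iv). Its conditional standard deviation is w.p.a.1 at most

$$Cn^{-1/2}(\|g\|+\|f\|+\|f\|\sup|g|)=o_p(n^{-1/2}+\delta^2).$$

It remains to bound $\langle f,g\rangle$. By Lemma A3 it is $O_p(\delta^2+\delta s_1^{-\xi})$, which suffices when $s=s_1$.

Suppose that $s>s_1$, so that $s\asymp\delta^2/\varepsilon^2$. With $E$ integrating over a new observation, write

$$\langle f,g\rangle=E_2[fg]+(E-E_2)[f(\hat\gamma-\gamma_0)]+\hat\beta'(E-E_2)[bf].$$

The function $f$ depends only on fold 1, so the second term is $o_p(n^{-1/2})$. Symmetrization and the sub-Gaussian maximal inequality give $|(E-E_2)[bf]|_\infty=O_p(\varepsilon\|f\|)$, so the third term is $o_p(\delta^2)$. For the first term use $f=b'(\rho^s-\hat\rho)+(\alpha_0-b'\rho^s)$ and (6.2) to obtain

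$$E_2[fg]=O_p(\varepsilon|\rho^s-\hat\rho|_1+\delta s^{-\xi}).$$

For $t\le t'\le2t$, Assumptions 1 and 3 give $|\rho^{t'}-\rho^t|_1\le\sqrt{3t}\,|\rho^{t'}-\rho^t|_2\le Ct^{1/2-\xi}$. With Lemma A3 this yields

$$\varepsilon|\rho^s-\hat\rho|_1=O_p\Big(\delta^2+\varepsilon\sum_{i\ge0:\,2^is_1<s}(2^is_1)^{1/2-\xi}\Big).$$

The last term is $O(\varepsilon s^{1/2-\xi})=O(\delta s^{-\xi})$ if $\xi<1/2$, is $O(\varepsilon\ln n)$ if $\xi=1/2$, and is $O(\varepsilon s_1^{1/2-\xi})=o(n^{-1/2})$ if $\xi>1/2$. Averaging over the three orderings proves the expansion.

Finally, the variables defining $\hat V$ differ from $\psi_0(W_i)+\theta_0$ by terms with conditional mean square at most $C(\delta^2+\|f\|^2)=o_p(1)$. Consistency follows from the Markov inequality and the law of large numbers. *Q.E.D.*

**Proof of Theorem 2:** The conclusion of Lemma A2 holds with $\tau=\varepsilon$, $z_1=E[\hat M]-M$, and $z_2=\hat M-E[\hat M]$. No other property of $\tilde M$ was used above. *Q.E.D.*

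The next result checks that the functional (4.1) belongs to the model.

**Lemma A4:** *Let $\gamma_0=\eta\phi$ and $a=A\phi$, where $1/2\le\|\phi\|\le2$ and $120\eta\le A\le1$. Suppose that $\|b_j\|\le1$ and $|\langle a,b_j\rangle|\le\eta$ for all $j$. Then $\Phi_a=\langle a,\cdot\rangle$ near $\gamma_0$, and for every $\gamma$, with $h=\|\gamma-\gamma_0\|$,*

$$|\Phi_a(\gamma)-\langle a,\gamma\rangle|\le194h^2,\qquad|\langle\nabla\Phi_a(\gamma)-a,b_j\rangle|\le116h.$$

*Consequently $m(w,\gamma)=\pm\Phi_a(\gamma)$ satisfies Assumption 2, with $\alpha_0=\pm a$ and $\theta_0=\pm A\eta\|\phi\|^2$.*

Proof: We have $0\le\chi'\le3$, $|\chi(z)-z|\le2$, and $|\chi(z)-z\chi'(z)|\le6$. With $z=\langle a,\gamma\rangle/H(\gamma)$,

$$\nabla\Phi_a(\gamma)=\chi'(z)a+2\{\chi(z)-z\chi'(z)\}\gamma.\tag{6.3}$$

If $h\le\eta/4$ then $\langle a,\gamma\rangle\ge A\eta/8\ge15\eta^2$ and $H(\gamma)\le7\eta^2$. Thus $z>2$ and both left sides are zero. If $h>\eta/4$ then $\|\gamma\|\le9h$ and $H(\gamma)\le97h^2$. The left sides are then at most $2H(\gamma)\le194h^2$ and $2\eta+12\|\gamma\|\le116h$.

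These bounds are parts iv) and iii) of Assumption 2. Parts i) and ii) follow from them because $\|a\|\le2$, $\eta\le1$, and $K\ge200$. *Q.E.D.*

We next construct a prior. Let $X$ be uniform on $[0,1]$ and regard its binary digits as independent signs. Products of finitely many digits are the orthonormal Walsh functions. Take a set $\mathcal D$ of $\lfloor\log_2(p/2)\rfloor$ digits, and let $b$ consist of $p$ Walsh functions that include all $2^{|\mathcal D|}-1$ nonconstant ones formed from $\mathcal D$. From the latter form $s$ disjoint blocks of size $N=\lfloor(2^{|\mathcal D|}-1)/s\rfloor$. By (6.1), $s/N\le Cn^{-2c_0}$.

Draw $u\in\mathbb R^p$ by placing one entry $\pm s^{-1/2}$ in each block, with independent uniform locations and signs. Let $\phi_u=b'u$. This function depends only on the digits in $\mathcal D$, so Hoeffding's inequality gives $\Pr(\sup|\phi_u|>\ln n)\le pe^{-(\ln n)^2/2}\to0$. Let $\pi$ be the law of $u$ given $\sup|\phi_u|\le\ln n$.

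For independent $u,\tilde u\sim\pi$ let $T=s\,u'\tilde u$. Uniformly in $0\le x\le c_0\ln n$,

$$E[e^{xT}]\le(1+o(1))\{1+(\cosh x-1)/N\}^s\le(1+o(1))\exp(se^x/N)=1+o(1).\tag{6.4}$$

Let $\eta=c_1\delta$ with $c_1^2=c_0/(4\nu)$. Let $\bar\gamma$ be a function of the digits outside $\mathcal D$ with $|\bar\gamma|\le1/2$. The outcome is a sign, with regression $\bar\gamma+\eta\phi_u$ under $P_u$ and regression $\bar\gamma$ under $P_*$. The likelihood ratio $L_u$ of $P_u^n$ to $P_*^n$ satisfies

$$E_*[L_uL_{\tilde u}]=\{1+\eta^2u'\tilde u\,E[(1-\bar\gamma^2)^{-1}]\}^n\le e^{xT},\tag{6.5}$$

where $x=n\eta^2E[(1-\bar\gamma^2)^{-1}]/s\le(c_0/2)\ln n$ by (6.1). Thus $\bar L=\int L_u\,d\pi$ has $E_*[(\bar L-1)^2]\to0$.

This shows that the data cannot detect $u$. We also need to show that they cannot guide a long search for it. We use the standard device of comparing two draws from the posterior.

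**Lemma A5:** *Let $C_2^2=8(\nu+1)/c_0$. Draw $u\sim\pi$ and the data from $P_u^n$. Consider any list of at most $p^k$ vectors computed from the data and independent randomization. W.p.a.1 every $v$ in the list has $|u'v|\le C_2\sqrt{k/s}\,|v|_2$, uniformly over such lists, finite $k\ge1$, and $\bar\gamma$.*

Proof: Let $J=C_2^2k/2\ge1$. Let $\pi_W$ be the posterior, and let $q$ be the probability that $T\ge J$ for two independent draws from it. The data have density $\bar L$ under the mixture, so (6.5) and (6.4) give

$$E[q\,1(\bar L\ge1/2)]\le2E_{\pi\times\pi}[e^{xT}1(T\ge J)]\le3n^{-c_0J/2}.$$

For a unit vector $v$ let $B=\{u:u'v>\sqrt{2J/s}\}$. If $\pi_W(B)>0$, two independent draws from $\pi_W(\cdot|B)$ have $E[T]=s|E[u]|_2^2\ge2J$. Since $T\le s$, they have $T\ge J$ with probability at least $1/s$. Hence $\pi_W(B)\le\sqrt{sq}$ for every $v$.

Take a union bound over the list and the two signs, conditional on the data and the randomization. By Jensen's inequality the failure probability is at most

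$$\Pr(\bar L<1/2)+2p^k(3sn^{-c_0J/2})^{1/2}\le2E_*[(\bar L-1)^2]+4n^{-1/2}\to0.\quad\textit{Q.E.D.}$$

**Proof of Theorem 3:** The upper bound follows from Theorem 1 because $E[\psi_0^2]\le C$. For the lower bound take $\hat\gamma=\bar\gamma=0$ and $A=c_2s^{-\xi}$, with $c_2=c_1/C_2$. Every RR below is zero or $\pm A\phi_u$. It satisfies Assumption 3, using $\rho^t=0$ for $t<s$ and the exact coefficients for $t\ge s$. Assumption 1 holds because $(A+\eta)\ln n\to0$.

In the first three steps $m$ is known. We use the fact that if two mixtures of instances are at total variation distance less than $1/2$, and $\theta_0$ is constant in each, then $\mathcal R_n(k)$ is at least half the difference in $\theta_0$.

*The term $n^{-1/2}$.* Take $m=y$ and compare the constant regressions $0$ and $n^{-1/2}/4$. The chi-square distance is at most $e^{1/16}-1$.

*The term $\delta^2$.* Take $m=F(y-\gamma(x))$, where $F(z)=z^2$ for $|z|\le2$ and $F(z)=4|z|-4$ otherwise. Since $|F'|\le4$ and $F'$ is 2-Lipschitz, Assumption 2 holds with $\alpha_0=0$. By Bessel's inequality part iii) holds in the Euclidean norm. We have $\theta_0=1$ under $P_*$ and $\theta_0=1-\eta^2$ under each $P_u$, while $E_*[(\bar L-1)^2]\to0$.

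*The term $\delta s^{-\xi}$ when $\tau=\varepsilon$.* Include a second sign $\tilde Y$ in $W$ and take $m=\tilde y\gamma(x)$. Compare two independent fair signs with

$$\Pr(Y=y,\tilde Y=\tilde y|X)=\{1+(y\eta+\tilde yA)\phi_u(X)\}/4,\qquad u\sim\pi.$$

Assumption 2 holds, with a derivative that does not depend on $\gamma$. The RRs are $0$ and $A\phi_u$, and the parameters are $0$ and $A\eta$. The counterpart of (6.5) has $x=n(\eta^2+A^2)/s\le(c_0/2)\ln n$, so by (6.4) the distance tends to zero. These three steps prove the assertions for $k=\infty$.

*The term $\delta s^{-\xi}$ when $\tau=\delta/\sqrt k$.* If $A<120\eta$ this term is $O(\delta^2)$ and we are done. Otherwise draw $u\sim\pi$ and an independent fair sign $\sigma$. Use the distribution $P_u$ and the functional $m=\sigma\Phi_a$ with $a=A\phi_u$. Since $A/\sqrt s\le c_2\delta/\sqrt k\le\eta$, Lemma A4 applies and $\theta_0=\sigma A\eta$.

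Run any learner with every answer replaced by zero. Its queries then depend only on the data and its randomization. Apply Lemma A5 to their coefficient vectors $v=E[b\gamma]$, which have $|v|_2\le\|\gamma\|$. W.p.a.1 every query satisfies

$$|\langle a,\gamma\rangle|\le AC_2\sqrt{k/s}\,\|\gamma\|\le\eta\|\gamma\|.$$

On this event the zero answers are correct by (4.2), so by induction the actual run coincides with this one. Its output then does not depend on $\sigma$. Therefore the error is at least $A\eta=c_1c_2\delta s^{-\xi}$ with probability at least $1/2-o(1)$ under the prior, and hence in some instance. *Q.E.D.*

**Proof of Corollary 4:** The quantity $\delta(\varepsilon/\delta)^{2\xi}$ is $o(n^{-1/2})$ if $\xi>1/2$, which gives the first assertion. It is at least $\varepsilon\gg n^{-1/2}$ if $\xi\le1/2$. In that case $\mathcal R_n(k)=O(n^{-1/2})$ if and only if each of

$$\delta^2,\qquad\delta\varepsilon^{2\xi/(2\xi+1)},\qquad\delta(\delta/\sqrt k)^{2\xi/(2\xi+1)}$$

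is $O(n^{-1/2})$. The second is so exactly when $d>d_{\rm stat}$, which implies $d>1/4$. The third is so exactly when $n^\kappa=O(k)$. *Q.E.D.*

**Proof of Theorem 5:** In this range $\tau=\delta/\sqrt k$, $R_n(k)\asymp A\eta\gg n^{-1/2}$, and $A/\eta\to\infty$. Make the last construction in the proof of Theorem 3 independently at each $n_l$, with disjoint digit sets $\mathcal D_l$. Let $n_l$ grow so fast that

$$s_{l+1}\ge2p_l,\quad A_{l+1}\le A_l/2,\quad\eta_{l+1}\le\eta_l/2,\quad\sum_l(A_l+\eta_l)\ln n_l\le1/2.$$

Let $\Pi_l$ project on the nonconstant Walsh functions formed from $\mathcal D_l$. Define

$$\gamma_0=\sum_l\eta_l\phi_{u_l},\qquad m(w,\gamma)=\sum_l\sigma_l\Phi_{a_l}(\Pi_l\gamma).$$

At sample size $n_l$ let $\hat\gamma=\sum_{i<l}\eta_i\phi_{u_i}$, whose error is at most $2\eta_l\le n_l^{-d}$. Let $b$ be $p_l$ Walsh functions that include all those of levels $i\le l$.

By (6.3) the gradient of term $l$ is in the range of $\Pi_l$ and has norm at most $3A_l+12\|\Pi_l\gamma\|$. These bounds are square summable, so $m$ can be differentiated term by term, and $\alpha_0=\sum_l\sigma_la_l$. The first bound of Lemma A4 adds over levels. The second is unchanged because each $b_j$ is orthogonal to all levels but at most one. Thus Assumptions 1 and 2 hold.

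For Assumption 3, given $t\le p_l$, let $i$ be the first level at which the cumulative number of nonzero coefficients of $\alpha_0$ exceeds $t$. Then $i\le l+1$ and $t<2s_i$, where $s_i$ is the value of $s$ at $n_i$. Keeping the earlier levels leaves an error of at most $2A_i\le Kt^{-\xi}$.

Now condition on all levels other than $l$. Their contributions to $m$, $\hat\gamma$, and $\theta_0$ are fixed, and their contribution to the regression is an admissible $\bar\gamma$. The last step of the proof of Theorem 3 applies with $\Pi_l\gamma$ in place of $\gamma$. It shows that the error at $n_l$ is at least $A_l\eta_l$ with probability at least $1/2-o(1)$ under the prior. By the reverse Fatou lemma, some realization of $(u_l,\sigma_l)_{l\ge1}$ has the stated property. *Q.E.D.*

The last Lemma lets a graph serve as a program. It is important that the vector $v$ may depend on the graph.

**Lemma A6:** *Plant a clique in $G(p,1/2)$ on a set $S$ with $0.9s\le|S|\le1.1s$. There is a polynomial time algorithm, with input the graph, $s$, and $v\in\mathbb Q^p$, such that w.p.a.1 the following holds for all $v$. The algorithm returns $S$ or reports failure, and it returns $S$ if $|\sum_{j\in S}v_j|>(\ln n)^2|v|_2$.*

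Proof: Let $\Omega_{ij}=1$ if $i=j$ or $i$ and $j$ are adjacent, and $\Omega_{ij}=-1$ otherwise. Let $Z=\Omega-1_S1_S'$. W.p.a.1,

a) for every $q$, each $q\times q$ principal submatrix of $Z$ has operator norm at most $C\sqrt{q\ln p}$;

b) $|(\Omega1_S)_j|\le|S|/4$ for every $j\notin S$.

Both follow from Hoeffding's inequality and a union bound. For a) the union is over at most $p^q$ submatrices and a $1/4$-net of at most $9^q$ points.

For a set of vertices $U$ let $\Gamma(U)=\{j:(\Omega1_U)_j\ge|U|/2\}$ and $B=\Gamma(U)\setminus S$. By a),

$$|B||U|/2\le1_B'Z1_U\le C\sqrt{(|B|+|U|)|B||U|\ln p}.$$

Therefore

$$\min\{|\Gamma(U)\setminus S|,|U|\}\le C\ln p.\tag{6.6}$$

If $U$ is a clique with $|U|\ge0.9s$, then $U\subset\Gamma(U)$, so $|U\setminus S|\le C\ln p$. A vertex of $U\setminus S$ would be adjacent to at least $0.8|S|$ vertices of $S$, contradicting b). Hence $S$ is the only maximal clique with at least $0.9s$ vertices, and we can check whether a candidate equals $S$.

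Rank the coordinates of $v$ by absolute value. For each $1\le q\le t\le p$, restrict $\Omega$ to the top $t$ coordinates and approximate its leading eigenvector. Let $U$ index the $q$ entries of that vector that are largest in absolute value, and check the candidate $\Gamma(\Gamma(U))$.

To see that some candidate succeeds, let $t_1<t_2<\cdots$ be the ranks of the members of $S$. Then

$$(\ln n)^2<\sum_{j\in S}|v_j|/|v|_2\le\sum_it_i^{-1/2}\le(1+\ln p)\max_i\big(i/\sqrt{t_i}\big).$$

So for some $q$ and $t=t_q\ge q$ we have $q\ge c\sqrt t\ln n$, and hence $q\ge c^2\ln^2n$. The corresponding submatrix of $\Omega$ is a $q\times q$ block of ones plus a matrix of norm at most $C\sqrt{t\ln p}=o(q)$.

Its leading unit eigenvector is therefore, up to sign, within $o(1)$ of the normalized indicator of that block. The spectral gap allows it to be computed to this accuracy in polynomial time. Only $o(q)$ entries can be wrong by $1/(2\sqrt q)$ or more, so $|U\setminus S|=o(q)$. Thus $\Gamma(U)\supset S$, and by (6.6) $\Gamma(U)$ has at most $C\ln p$ other members. By b), $\Gamma(\Gamma(U))=S$. *Q.E.D.*

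**Proof of Theorem 6:** Take $k=1$ in (6.1), and set

$$\eta=\delta/\ln^2n,\qquad A=s^{-\xi}/\ln^4n,\qquad g=\eta/\sqrt s.$$

Then $A/\sqrt s\le\eta/\ln^2n$ and $ng^2\le2/\ln^3n$. In the stated range $R_n(1)\asymp\delta s^{-\xi}\ge n^{-1/2+c}$, so $A/\eta\to\infty$. We round $g$ and $A/\sqrt s$ to rationals while preserving these relations. Suppose that a learner with the stated accuracy exists.

*Instances.* Take a graph with a clique $S$ as in Lemma A6 and a sign $\sigma$. Fill the $p^3\times p$ table of $b$ with independent fair signs, and let $\phi=s^{-1/2}\sum_{j\in S}b_j$. Let $\hat\gamma=0$ and $m=\Phi_a$ with $a=A\phi$. Let $Y$ be a sign whose regression is $\sigma\eta\phi$ truncated at $\pm1/2$.

By Hoeffding's inequality, w.p.a.1 $\sup|\phi|\le\ln n$ and every entry of $G-I$ is at most $C\sqrt{\ln(p)/p^3}$ in absolute value. Then the truncation is inactive, the eigenvalues of $G$ tend to one, and $|\langle\phi,b_j\rangle|\le2/\sqrt s$. Since $\Phi_a=\sigma\Phi_{\sigma a}$, Lemma A4 gives Assumption 2. Assumptions 1 and 3 hold as before, and

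$$\sigma\theta_0=A\eta\|\phi\|^2>R_n(1)/\ln^7n.$$

The program stores the table and the graph. On input $\gamma$ it applies Lemma A6 to $v=E[b\gamma]$. If it obtains $S$ it evaluates (4.1) and (6.3), and otherwise it returns zero. Because $|v|_2\le2\|\gamma\|$, (4.2) shows that a nonzero value or derivative requires $|\sum_{j\in S}v_j|>(\ln n)^2|v|_2$. Thus w.p.a.1 the program is correct on every input. It follows that $\Pr(\sigma\check\theta>0)\ge3/4-o(1)$.

*Simulating the data.* Suppose that we have bits $z_1,\dots,z_p$ that equal one on $S$ and are fair elsewhere, independently of each other and of the graph. Let $\mu_g$ be the law of $n$ independent signs with mean $g$. Let $\mu$ be $\mu_g$ conditioned on the sum of the signs being at most $1/(2g)$. The excluded event has probability at most $\exp(-c\ln^3n)$. Hence $d\mu/d\mu_0\le e^{1/2}(1+o(1))\le2$, and $2\mu_0-\mu$ is a distribution.

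Draw column $j$ of an $n\times p$ array $\Xi$ from $\mu$ if $z_j=1$ and from $2\mu_0-\mu$ if $z_j=0$. Both laws are exchangeable, so they can be sampled in polynomial time, with exponentially small error, by first drawing the number of positive signs. The columns are independent, with law $\mu$ on $S$ and $\mu_0$ elsewhere.

Draw fair signs $\sigma,Y_1,\dots,Y_n$ and uniformly random distinct labels $X_1,\dots,X_n$. Set $b_j(X_i)=\sigma Y_i\Xi_{ij}$, and fill the other rows of the table with fair signs. None of these operations requires knowing $S$.

Given $\sigma$, and up to $o(1)$ in total variation, the pairs $(b(X_i),Y_i)$ are i.i.d. with density $\prod_{j\in S}(1+\sigma gyx_j)$ relative to fair signs. In the instances above the labels are distinct w.p.a.1. On that event the pairs are i.i.d. with density $1+\sigma gy\sum_{j\in S}x_j$ truncated to $[1/2,3/2]$, and the other rows are fair. The chi-square distance of the first density from the second is at most

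$$4\{(1+g^2)^{|S|}-1-|S|g^2\}+Ce^{-c/\eta^2}=O(\delta^4)=o(1/n),$$

because $d>1/4$. So $\Pr(\sigma\check\theta>0)\ge3/4-o(1)$ for the simulated input as well.

*The test.* Let $J=\lceil\ln^2n\rceil$. We are given a graph on $(J+1)p$ vertices that may contain a planted clique of size $(J+1)s$. By (6.1) these sizes are covered by Assumption 4. Divide the vertices into groups $V_0,\dots,V_J$ of size $p$.

For each vertex of $V_0$ and each $r\ge1$, run the simulation and the learner with fresh randomness. Use the subgraph on $V_r$ in the program, and use the edges from that vertex to $V_r$ as $z$. Record a vote for the vertex if the learner halts within its time bound with $\sigma\check\theta>0$. Declare a clique if some vertex receives at least $0.6J$ votes.

If there is no planted clique then $\Xi$ consists of fair signs, so $\sigma$ is independent of the learner's input. The $J$ votes for a vertex are independent and each has probability at most $1/2$. The error probability is at most $pe^{-0.02J}\to0$.

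If there is a planted clique, condition on its vertex set. W.p.a.1 every group contains between $0.9s$ and $1.1s$ of its vertices. For a clique vertex in $V_0$, the votes are independent and each has probability at least $3/4-o(1)$. The test therefore declares a clique w.p.a.1, contradicting Assumption 4. *Q.E.D.*
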